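\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CO}{\mathcal O}
\newcommand{\CN}{\mathcal N}
\newcommand{\CB}{\mathcal B}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fX}{\mathfrak X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step (#1).} \emph{#2}}

\begin{document}

\title[Exact controllability of the harmonic map flow]{Harmonic Map Flow between Closed Manifolds: Exact Controllability to Homotopic Trajectories by Two Scalar $L^1$ Controls}
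\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the harmonic map heat flow between closed Riemannian manifolds of arbitrary dimensions, forced by finitely many real-analytic vector fields with scalar amplitudes in $L^1(0,T)$. We prove that a Lie algebra rank condition, on three-jets at pairs of points, implies global exact controllability to trajectories in any positive time: a $C^1$ map can be steered onto a given solution if and only if it is homotopic to it. No curvature or smallness assumption is made. The rank condition is open and dense among pairs of fields without a common zero, so two controls suffice for every domain and every target. For magnetic forcing of maps into $\mathbb S^2$ we characterize the families of fields that generate a dense Lie algebra, and we prove the same controllability for the analytic ones. The controls may be unbounded near one instant.
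\end{abstract}

\maketitle

\textbf{Keywords and phrases:} Harmonic map heat flow, exact controllability to trajectories, low-mode forcing, Lie algebra rank condition, central polynomials.

\textbf{AMS subject classification (2020):} Primary 93B05, 93C20, 58E20; Secondary 35K58, 17B66.

\section{Introduction}

Eells and Sampson \cite{ES} introduced the harmonic map heat flow in order to deform a map into a harmonic one, and they showed that it does so when the target is nonpositively curved. For other targets the flow can become singular in finite time as soon as the domain has dimension two \cite{CDY}. This paper shows that finitely many scalar inputs give complete command of the flow, within the limits set by topology and by parabolic smoothing.

\subsection*{Forced evolution equations with values in a closed manifold}
Let $\CO$ and $\CN$ be closed Riemannian manifolds of dimensions $d,n\ge1$, and let $\tau(M)$ be the tension field of a map $M:\CO\to\CN$. We study
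\begin{equation}\label{eq:flow}
\partial_tM=\tau(M)+\sum_{j=1}^r v_j(t)\,Y_j(x,M),\qquad M(0)=M_0 .
\end{equation}
The fields $Y_j(x,y)\in T_y\CN$ are fixed, and only the real functions $v_j$ of time are at our disposal. For $\CN=\mathbb S^2$ and $Y_j(x,y)=y\times h_j(x)$ the equation reads
\begin{equation}\label{eq:sphere}
\partial_tM=\Delta M+|\nabla M|^2M+M\times\sum_{j=1}^r v_j(t)h_j(x).
\end{equation}
We call this \emph{magnetic forcing}. Low-mode forcing is the case where the $h_j$ are the first few Fourier modes.

\subsection*{Controllability of geometric flows}
Our starting point is the paper of Mukherjee, Fahim and Hausenblas \cite{MFH} on \eqref{eq:sphere} over an interval. They study how Lie brackets of a few modes spread through the Fourier coefficients, and they formulate reachability through finite-dimensional projections. Among their open problems are the passage to general compact targets and higher-dimensional domains, and the description of the smallest families of controls that satisfy an infinite-dimensional rank condition and thereby give controllability. These are the questions we address; no result of \cite{MFH} is used. Low-mode forcing of the Landau--Lifshitz--Gilbert equation was considered in \cite{BHM}, for Galerkin approximations and in the $L^2$-approximate sense.

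Exact results are available when the force can be chosen freely on a subdomain. \textsc{Liu} \cite{Liu} steers sphere-valued maps to constants under a hemisphere condition, \textsc{Coron and Xiang} \cite{CX} steer maps from a circle to a sphere to harmonic maps, and \textsc{Jiao and Tai} \cite{JT} prove local exact controllability of the Landau--Lifshitz--Gilbert equation on $\mathbb T^2$. The interplay of control and blow-up on the disk is studied in \cite{Xi}. For wave maps on a circle, global controllability is equivalent to homotopy \cite{CKX}.

\subsection*{Lie brackets and degenerate forcing}
In finite dimensions, the Chow--Rashevskii theorem turns a rank condition into exact controllability. Its infinite-dimensional counterparts, beginning with \textsc{Agrachev and Sarychev} \cite{AS}, usually give approximate controllability or control of projections; see \cite{BDP} for a recent version on compact manifolds. Without its drift, \eqref{eq:flow} is an ensemble of ordinary differential equations indexed by $x$. Approximate controllability of ensembles by brackets and polynomial approximation goes back to \cite{LK,BCR,ABS}, and Proposition~\ref{prop:approx} below is a result of that kind. For a bilinear heat equation, \textsc{Duca, Pozzoli and Urbani} \cite{DPU} pass from approximate controllability to exact controllability to the ground state. They do so in dimension one, with two additional potentials that together contain every frequency.

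The obstacle to an exact result is quantitative. Infinitely many frequencies must be corrected, by brackets of unbounded length, at finite total cost.

\subsection{Novelties and contribution}
The main result is \textbf{Theorem~\ref{thm:main}}. Suppose that the $Y_j$ are real-analytic and that their Lie algebra realizes all three-jets at any two points of $\CO\times\CN$. Then, for every $T>0$, a $C^1$ map $M_0$ can be steered exactly onto a given solution on $[0,T]$ by a control in $L^1(0,T;\RR^r)$ if and only if it is homotopic to that solution. Consequently the reachable set depends only on the homotopy class, it contains every harmonic map of the class, and blow-up can always be avoided (Corollary~\ref{cor:reach}).

\textbf{Theorem~\ref{thm:rank}} shows that this rank condition is equivalent to density of the Lie algebra, and that it is open and dense among pairs of fields with no common zero. Hence \emph{two} controls suffice, whatever the dimensions and the topology of $\CO$ and $\CN$. A single field never satisfies the rank condition.

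Magnetic forcing acts by rotations and needs its own criterion. \textbf{Theorem~\ref{thm:sphere}} shows that the $h_j$ generate a dense Lie algebra exactly when they are nowhere collinear and their scalar and triple products embed $\CO$. For analytic $h_j$ this again gives exact controllability to trajectories. It holds for the modes of frequency zero and one on any flat torus, and for two suitable fields on any closed orientable surface (Corollary~\ref{cor:examples}).

The proof has three parts. First, an identity of \textsc{Razmyslov} \cite{Ra} expresses multiplication by certain functions through brackets. We use it to show that the qualitative rank condition is automatically quantitative: polynomials of degree $k$ require brackets of length only $O(k)$. Second, and this is the main new estimate, a displacement of size $e^{-Ck\log k}$ along \emph{any} combination of these exponentially many brackets costs at most $k^{-4}$ in $L^1$ (Proposition~\ref{prop:cost}). Third, we alternate such corrections with parabolic smoothing, in the manner of \textsc{Lebeau and Robbiano} \cite{LR}. The genericity argument follows an idea of \textsc{Lobry} \cite{Lo}.

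\subsection*{Open perspectives}
Our controls are integrable but may be unbounded near the instant at which the two solutions meet. We do not know whether bounded controls suffice, or whether analyticity of the fields can be dropped. Domains with boundary, including the Neumann interval of \cite{MFH}, are not treated here.

\subsection*{Organization of the paper}
Section~\ref{sec:driftless} studies the system without drift, and Section~\ref{sec:heat} adds the heat flow. Appendix~\ref{app:pde} contains the parabolic estimates, and Appendix~\ref{app:central} proves Razmyslov's identity in the form we need.

\section{The control-affine system without drift}\label{sec:driftless}

Embed $\CN$ isometrically in $\RR^L$. Let $\pi$ be the nearest-point projection onto $\CN$, so that $P_y=D\pi(y)$ is the orthogonal projection onto $T_y\CN$ for $y\in\CN$. We write $\|\cdot\|_k$ for $C^k$ norms.

Put $Z=\CO\times\CN$. Let $\fX$ be the Fr\'echet space of smooth vector fields on $Z$ that are tangent to the fibres $\{x\}\times\CN$. It is a Lie algebra whose bracket is computed in each fibre. For $V\in\fX$ and $M:\CO\to\CN$, the map $x\mapsto V(x,M(x))$ is denoted by $V(M)$.

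We fix real-analytic structures on $\CO$ and $\CN$; the metrics need only be smooth. Such structures exist, and closed analytic manifolds embed analytically in Euclidean space \cite{Wh,Gr}. By the Weierstrass theorem, tangential projections of polynomial maps in these embeddings are dense in $\fX$. In particular, analytic fields are dense in $\fX$.

Let $\fg\subset\fX$ be the Lie algebra generated by $Y_1,\dots,Y_r$. Let $\CB_k$ be the absolutely convex hull of the brackets
\[
\ad Y_{j_1}\cdots\ad Y_{j_l}\,Y_i,\qquad 0\le l\le k .
\]
Every $W\in\fg$ lies in a multiple of some $\CB_k$, and $\ad W$ is a noncommutative polynomial in the operators $\ad Y_j$. For each such polynomial $D$ there is an integer $C$ with
\begin{equation}\label{eq:shift}
D\CB_k\subset C\CB_{k+C}\qquad\text{for all }k .
\end{equation}

\begin{defi}
Let $J_z$ be the space of three-jets at $z\in Z$, in all variables, of elements of $\fX$. The fields $Y_1,\dots,Y_r$ satisfy the \emph{rank condition} if $\fg\to J_z\oplus J_{z'}$ is onto for all $z\ne z'$.
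\end{defi}

\begin{defi}\label{def:growth}
The fields $Y_1,\dots,Y_r$ have \emph{linear growth} if there are $V_1,\dots,V_q\in\fg$, a smooth map $\mu:Z\to\RR^m$ and an integer $\kappa\ge1$ such that:
\begin{enumerate}
\item the vectors $V_a(x,y)$ span $T_y\CN$ at every point of $Z$;
\item some smooth map $\varpi$ from a neighbourhood of $\mu(Z)$ to $\CO$ satisfies $\varpi(\mu(x,y))=x$;
\item $\mu^\alpha V_a\in\kappa^k\CB_{\kappa k}$ for all $a$, all $k\ge1$ and all multi-indices with $|\alpha|\le k$.
\end{enumerate}
\end{defi}

By the tubular neighbourhood theorem, (2) holds if $\mu$ is an embedding of $Z$. It also holds if $\mu$ depends only on $x$ and is an embedding of $\CO$.

\subsection{The Lie algebra generated by the controls}

\begin{thm}\label{thm:rank}
The following statements hold for smooth fields.
\begin{enumerate}
\item[(a)] The rank condition holds if and only if $\fg$ is dense in $\fX$. It implies linear growth.
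\item[(b)] The rank condition defines an open subset of $\fX^r$.
\item[(c)] The set $\mathcal U\subset\fX^2$ of pairs without a common zero is open and nonempty, and the rank condition holds on a dense subset of $\mathcal U$.
\end{enumerate}
\end{thm}

\begin{proof}
\step{i}{Functions produced by brackets.}
Apply Lemma~\ref{lem:central} in each fibre. It gives a noncommutative polynomial $\Phi$ such that
\begin{equation}\label{eq:central}
\Phi(\ad W_1,\dots,\ad W_p)V=\phi(W_1,\dots,W_p)\,V\qquad(W_i,V\in\fX).
\end{equation}
In product coordinates, the scalar function $\phi(W_1,\dots,W_p)$ is a nonzero multilinear differential expression with constant coefficients, of order at most two in each argument.

Assume the rank condition, and consider the functions $\phi(W_1,\dots,W_p)$ with all $W_i\in\fg$. They separate points: for $z\neq z'$, prescribe jets at $z$ on which $\phi\ne0$, and zero jets at $z'$.

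They also separate tangent vectors. Let $0\ne\zeta\in T_zZ$, take coordinates $\xi$ centred at $z$, and consider the local fields $W_i=e^{\lambda_i\cdot\xi}c_i$ with $c_i\in\RR^n$. Then
\[
\phi(W_1,\dots,W_p)=S(\lambda,c)\,e^{(\lambda_1+\dots+\lambda_p)\cdot\xi}.
\]
The polynomial $S$ is nonzero, because the jets of exponentials span all jets. The derivative of $\phi$ at $z$ along $\zeta$ is $S(\lambda,c)(\lambda_1+\dots+\lambda_p)\cdot\zeta$, which is nonzero for some $(\lambda,c)$. This derivative depends only on the three-jets of the $W_i$ at $z$, and these jets are realized in $\fg$.

By compactness, finitely many of our functions form an immersion of $Z$. An immersion separates all distinct points that are close enough to each other, and finitely many further functions separate the remaining pairs. We obtain
\begin{equation}\label{eq:certificate}
\begin{gathered}
\text{an embedding $\mu:Z\to\RR^m$ with components of the form $\phi(W_1,\dots,W_p)$, $W_i\in\fg$,}\\
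\text{and fields $V_1,\dots,V_q\in\fg$ that span $T_y\CN$ at every point of $Z$.}
\end{gathered}
\end{equation}

\step{ii}{Proof of \textup{(a)} and \textup{(b)}.}
Assume \eqref{eq:certificate}. By \eqref{eq:central}, multiplication by each $\mu_i$ is a polynomial in the $\ad Y_j$. Iterating \eqref{eq:shift} gives linear growth. In particular $\fg$ contains $F(\mu)V_a$ for every polynomial $F$. Polynomials in an embedding are dense in $C^\infty(Z)$, so $\fg$ is dense in $\fX$. Density in turn implies the rank condition, since $\fX\to J_z\oplus J_{z'}$ is continuous and onto a finite-dimensional space.

Thus the rank condition, \eqref{eq:certificate} and density are equivalent. Condition \eqref{eq:certificate} involves finitely many brackets, and both of its requirements survive small perturbations of the $Y_j$. This proves (a) and (b).

\step{iii}{Proof of \textup{(c)}.}
The set $\mathcal U$ is clearly open. To find an element, let $Y_1$ be the gradient of a Morse function on $\CN$, and let $Y_2$ be a field on $\CN$ that is nonzero at the critical points.

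Put $\delta=2\dim J_z$ and $l_0=\delta+2\dim Z$. For $A\in\fX$, let $\Omega_A$ be the set of pairs $z\ne z'$ with $A(z)\ne0$ and $A(z')\ne0$. Call $(A,B)\in\fX^2$ \emph{good} if the jets of the fields
\begin{equation}\label{eq:list}
(\ad A)^{4l}B,\qquad 0\le l<l_0,
\end{equation}
span $J_z\oplus J_{z'}$ for all $(z,z')\in\Omega_A$. When restricted to the pairs for which $\operatorname{dist}(z,z')$, $|A(z)|$ and $|A(z')|$ are at least $1/i$, this is an open condition on $(A,B)$, by compactness. So the good pairs form a $G_\delta$ set.

We show that they are dense. Fix $(A,B)$. Let $\mathcal F\subset\fX$ be a finite-dimensional space that realizes all jets of order $4l_0$ at any two points. For instance, multiply finitely many spanning fields by the polynomials of a large fixed degree in an embedding of $Z$.

Near a point where $A\ne0$ there are fibre-preserving coordinates with $A=\partial_{y_1}$. The three-jets of \eqref{eq:list} then consist of the derivatives $\partial^\beta\partial_{y_1}^{4l}B$ with $|\beta|\le3$, and no derivative occurs twice. Hence the map that sends $(z,z',B')\in\Omega_A\times\mathcal F$ to the jets of \eqref{eq:list} for $B+B'$ is a submersion onto a bundle of $\delta\times l_0$ matrices over $\Omega_A$. The matrices of rank less than $\delta$ form finitely many submanifolds of codimension at least $l_0-\delta+1>2\dim Z$. Their preimages have dimension less than $\dim\mathcal F$, and so project to a null subset of $\mathcal F$. Thus $(A,B+B')$ is good for almost every $B'$.

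By Baire's theorem, for a dense set of $(Y_1,Y_2)$ the three pairs $(Y_1,Y_2)$, $(Y_2,Y_1)$ and $(Y_1+Y_2,Y_2)$ are all good. If $(Y_1,Y_2)\in\mathcal U$, at most one of $Y_1$, $Y_2$, $Y_1+Y_2$ vanishes at any given point. For any $z\neq z'$, one of the three is therefore nonzero at both points, and the rank condition follows.
\end{proof}

We turn to $\CN=\mathbb S^2$ and $Y_j=y\times h_j(x)$ with $h_j\in C^\infty(\CO;\RR^3)$. The bracket of the fields $y\times a$ and $y\times b$ is $y\times(a\times b)$. We therefore identify $\fg$ with the Lie algebra $\fh$ generated by the $h_j$ under the pointwise cross product. Put
\[
\mu_h=\bigl(h_i\cdot h_j,\ h_i\cdot(h_j\times h_l)\bigr)_{i,j,l}:\CO\to\RR^{r^2+r^3}.
\]

\begin{thm}\label{thm:sphere}
The algebra $\fh$ is dense in $C^1(\CO;\RR^3)$ if and only if
\begin{equation}\label{eq:magnetic}
\text{$h_1(x),\dots,h_r(x)$ are not collinear at any $x\in\CO$, and $\mu_h$ is an embedding.}
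\end{equation}
In this case the fields $y\times h_j$ have linear growth.
\end{thm}

\begin{proof}
\step{i}{Necessity.}
Suppose $\fh$ is dense. If the $h_j(x)$ were collinear, all elements of $\fh$ would take their values at $x$ in one line, which is impossible.

Fix $x$, and say that $h_1(x),h_2(x)$ are independent. On the open set where $|h_1|^2|h_2|^2>(h_1\cdot h_2)^2$, let $R\in SO(3)$ be the Gram--Schmidt frame of $h_1,h_2,h_1\times h_2$. There each $R^{-1}h_j$ is a smooth function of $\mu_h$. Rotations preserve cross products, so the same is true of $R^{-1}a$, and of $|a|^2$, for every $a\in\fh$. By density, the functions $|a|^2$ separate points and tangent vectors. Hence $\mu_h(x')\neq\mu_h(x)$ for $x'\ne x$, and the differential of $\mu_h$ at $x$ is injective.

\step{ii}{Sufficiency.}
For any $3\times3$ matrix $S$ and any $c,c'\in\RR^3$,
\[
(\tr S)\,c\times c'=Sc\times c'+c\times Sc'+S^\top(c\times c').
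\]
Indeed, the scalar product of this identity with a third vector is the formula for the derivative of a determinant. Take $S=a\times(b\times\cdot)$, for which $S^\top=b\times(a\times\cdot)$ and $\tr S=-2a\cdot b$. We find that $[\fh,\fh]$ is stable under multiplication by $a\cdot b$ for all $a,b\in\fh$. In particular it is stable under multiplication by the components $\mu_i$ of $\mu=\mu_h$.

Let $V_1,\dots,V_q$ list the elements $h_i\times h_j$ and $h_l\times(h_i\times h_j)$. By \eqref{eq:magnetic} they span $\RR^3$ at every $x$. They also generate $[\fh,\fh]$ as an ideal, so $\mu_iV_a=\sum_bD_{iab}V_b$ for some polynomials $D_{iab}$ in the $\ad h_j$. These operators commute with multiplication by functions of $x$. Hence
\[
\mu_i\mu^\alpha V_a=\sum_bD_{iab}(\mu^\alpha V_b),
\]
and induction with \eqref{eq:shift} gives linear growth. Density follows because $\mu$ embeds $\CO$.
\end{proof}

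\subsection{Reachability and its cost}
A \emph{word} is a composition of flows $g=e^{t_lY_{j_l}}\circ\dots\circ e^{t_1Y_{j_1}}$, and its \emph{length} is $\ell(g)=\sum|t_i|$. Words act on maps by $(x,(g\cdot M)(x))=g(x,M(x))$. Thus $g\cdot M$ is reached from $M$ in the system without drift by a piecewise constant control of $L^1$ norm $\ell(g)$.

In this subsection the $Y_j$ are real-analytic and have linear growth. Let $\theta_a=(\sum_bV_b\otimes V_b)^{-1}V_a$, with the inverse taken on $T_y\CN$. Then
\begin{equation}\label{eq:dual}
\sum_a(\theta_a\cdot w)V_a=P_yw\qquad(w\in\RR^L).
\end{equation}

\begin{prop}\label{prop:cost}
There are constants $C,b,k_0$ with the following property. For every integer $k\ge k_0$ and every $f\in C^2(\CO;\RR^q)$ with $\|f\|_2\le k^{-bk}$, there is a word $g$ with $\ell(g)\le k^{-4}$ such that
\begin{equation}\label{eq:cost}
\Bigl\|g\cdot M-M-\sum_af_aV_a(M)\Bigr\|_1\le\frac Ck\,\|f\|_2\,(1+\|M\|_1)\qquad\text{for all }M\in C^1(\CO;\CN).
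\end{equation}
\end{prop}

\begin{proof}
Put
\[
\eps=\|f\|_2,\qquad K=k^2,\qquad \rho=k^{-2(d+n)-6},\qquad\gamma=2/3 .
\]
Constants do not depend on $k$ or $f$, and $k$ is large. The symbol $O(\cdot)$ refers to the norm of $C^1(Z)$.

\step{i}{Approximation by brackets.}
Let $\chi$ be a smooth function, compactly supported in the domain of $\varpi$ and equal to one on $\mu(Z)$. Then $F_a=\chi\cdot(f_a\circ\varpi)$ satisfies $F_a\circ\mu=f_a$ and $\|F_a\|_2\le C\eps$. Fix a cube $Q$ that contains $[-1,1]^m$ and the support of $\chi$. Jackson's theorem for simultaneous approximation \cite{BBL} gives polynomials $p_a$ of degree at most $k$ with
\[
\|F_a-p_a\|_{C^1(Q)}\le Ck^{-1}\|F_a\|_2 .
\]
Since $|p_a|\le C\eps$ on $[-1,1]^m$, expansion in Chebyshev polynomials shows that the absolute values of the coefficients of $p_a$ sum to at most $C^k\eps$. By linear growth, $W=\sum_ap_a(\mu)V_a$ satisfies
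\begin{equation}\label{eq:W}
W\in C^k\eps\,\CB_{\kappa k},\qquad W=\sum_af_aV_a+O(\eps/k).
\end{equation}

\step{ii}{Pull-backs by short words.}
Choose finitely many analytic charts whose open unit cubes cover $Z$, and in which the $Y_j$ extend to bounded holomorphic fields on the polydisc of radius $4$. Let $\ell_0>0$ be small. Any word $g$ with complex times and $\sum|t_i|\le\ell_0$ is then defined on the polydisc of radius $3$ and is within $C\ell_0$ of the identity there. By Cauchy's estimate, $|Dg-I|\le1/2$ on the polydisc of radius $2$. On that polydisc, the field
\[
g^*Y_i=(Dg)^{-1}\,Y_i\circ g
\]
is therefore holomorphic in the point and in the times. It is bounded by a constant that does not depend on the number of factors of $g$. For real times, Cauchy's estimates have three consequences.
\begin{enumerate}
\item[(A)] The fields $g^*Y_i$ with $\ell(g)\le\ell_0$ are bounded in $C^2(Z)$.
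\item[(B)] For $\ell(g)\le\ell_0/2$, the field $g^*Y_i$ differs by $O(\gamma^K)$ from its Taylor polynomial of total degree $K$ in the times.
\item[(C)] There is a space $\mathcal V$ of vector fields on $Z$, with $\dim\mathcal V\le CK^{d+n}$, such that every $g^*Y_i$ with $\ell(g)\le\ell_0$ is within $O(\gamma^K)$ of $\mathcal V$.
\end{enumerate}
For (B), replace the times $t$ by $\zeta t$ and expand in the single complex variable $\zeta$, with $|\zeta|\le2$. For (C), truncate the power series at degree $K$ in each chart, and glue with a fixed smooth partition of unity.

\step{iii}{Brackets as combinations of pull-backs.}
Let $l\le\kappa k\le K$, and put
\[
G(t)=(e^{t_1Y_{j_1}})^*\cdots(e^{t_lY_{j_l}})^*Y_i .
\]
Then $\partial_{t_1}\cdots\partial_{t_l}G(0)=\ad Y_{j_1}\cdots\ad Y_{j_l}Y_i$. For a real polynomial $p$ of degree at most $K$, Markov's inequality in each variable gives
\[
|\partial_{t_1}\cdots\partial_{t_l}p(0)|\le(2K^2/\rho)^l\max_{[0,\rho]^l}|p| .
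\]
By finite-dimensional duality, the functional on the left is a finite linear combination of evaluations at points of $[0,\rho]^l$, with coefficients whose absolute values sum to at most $(2K^2/\rho)^l$. Apply this formula to the Taylor polynomial of $G$, use (B), and sum over the brackets that make up $W$. For a constant $c\ge1$ and $\Lambda=k^{ck}$ we obtain a finite sum
\begin{equation}\label{eq:comb}
W=\sum_\alpha c_\alpha\,g_\alpha^*Y_{i_\alpha}+O(\eps\Lambda\gamma^K),\qquad
\sum_\alpha|c_\alpha|\le\eps\Lambda,\qquad \ell(g_\alpha)\le\kappa k\rho .
\end{equation}

\step{iv}{Reducing the number of terms.}
The sum in \eqref{eq:comb} may have exponentially many terms. By (C), replace each $g_\alpha^*Y_{i_\alpha}$ by an element $U_\alpha\in\mathcal V$ at distance $O(\gamma^K)$. The point $\sum c_\alpha U_\alpha$ lies in the convex hull of the points $\pm\eps\Lambda U_\alpha$. By Carath\'eodory's theorem, it is a convex combination of at most $\dim\mathcal V+1$ of them. Now replace these $U_\alpha$ by the original fields. Each of the two replacements changes the sum by $O(\eps\Lambda\gamma^K)$. Hence \eqref{eq:comb} holds with at most $Ck^{2(d+n)}$ terms.

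\step{v}{The word.}
Let $g$ be the composition, in any order, of the words
\[
g_\alpha^{-1}\circ e^{c_\alpha Y_{i_\alpha}}\circ g_\alpha=\exp(c_\alpha\,g_\alpha^*Y_{i_\alpha}).
\]
Take $b=2c+1$, so that $\eps\Lambda^2\le k^{-k}$. Then
\[
\ell(g)\le Ck^{2(d+n)}\cdot2\kappa k\rho+\eps\Lambda\le Ck^{-5}+k^{-k}\le k^{-4}.
\]
By (A), $g$ is the flow of a piecewise autonomous field that is bounded in $C^2$, for a total time at most $\eps\Lambda$. This flow stays within $O(\eps\Lambda)$ of the identity. Inserting this bound in its integral equation shows that the $\CN$-component of $g$ equals
\[
y+\sum_\alpha c_\alpha\,g_\alpha^*Y_{i_\alpha}+O(\eps^2\Lambda^2).
\]
Since $\Lambda\gamma^K+\eps\Lambda^2\le1/k$ for large $k$, \eqref{eq:W} and \eqref{eq:comb} show that this is $y+\sum_af_aV_a+O(\eps/k)$. Composition with $x\mapsto(x,M(x))$ gives \eqref{eq:cost}.
\end{proof}

\begin{prop}\label{prop:approx}
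If $M_0,M_1\in C^1(\CO;\CN)$ are homotopic, then $\inf_g\|g\cdot M_0-M_1\|_1=0$, where $g$ ranges over all words.
\end{prop}

\begin{proof}
Join $M_0$ to $M_1$ by a finite chain of $C^1$ maps in which consecutive members are uniformly close. Project the segments between them by $\pi$ and reparametrize. This gives an $\CN$-valued path $H\in C^1([0,1];C^1(\CO;\RR^L))$ from $M_0$ to $M_1$. Put $f_a(s)=\theta_a(H(s))\cdot\partial_sH(s)$. By \eqref{eq:dual},
\[
\partial_sH=F(s,H),\qquad F(s,M):=\sum_af_a(s)V_a(M).
\]
In the $C^1$ norm, $F$ is continuous, and it is Lipschitz in $M$ on bounded sets.

Let $\eta>0$. By smoothing, choose $\tilde f(s)$, bounded in $C^2$ uniformly in $s$, with $\|\tilde f(s)-f(s)\|_1\le\eta$. Fix $k\ge k_0$ with $\sup_s\|\tilde f(s)\|_2\le\eta k$. For every large integer $p$, Proposition~\ref{prop:cost} applies to $\tilde f(i/p)/p$ and gives words $g_i$, $0\le i<p$. Define $H_0=M_0$ and $H_{i+1}=g_i\cdot H_i$. As long as $\|H_i-H(i/p)\|_1\le1$,
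\[
\|H_{i+1}-H_i-p^{-1}F(i/p,H_i)\|_1\le C\eta/p ,
\]
with $C$ independent of $\eta$ and $p$. This is a perturbed Euler scheme. For small $\eta$, the discrete Gronwall inequality gives $\max_i\|H_i-H(i/p)\|_1\le C\eta+o(1)$ as $p\to\infty$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\section{The harmonic map heat flow with finitely many controls}\label{sec:heat}

We now restore the drift. In the embedding $\CN\subset\RR^L$ it reads
\[
\tau(M)=\Delta M-D^2\pi(M)(\nabla M,\nabla M).
\]
A \emph{trajectory} on $[0,T]$ is a mild solution $M\in C([0,T];C^1(\CO;\CN))$ of \eqref{eq:flow} with a control $v\in L^1(0,T;\RR^r)$. By Lemma~\ref{lem:wp}, solutions exist locally, are unique, and are of class $C^2$ in $x$ at positive times. An arbitrary $C^1$ map therefore cannot be reached exactly, and the natural targets are trajectories.

\begin{thm}\label{thm:main}
Let $\CO$ and $\CN$ be closed Riemannian manifolds, and let $Y_1,\dots,Y_r\in\fX$ be real-analytic. Assume one of the following:
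\begin{itemize}
\item the $Y_j$ satisfy the rank condition;
\item $\CN=\mathbb S^2$ and $Y_j=y\times h_j(x)$, where the $h_j$ satisfy \eqref{eq:magnetic}.
\end{itemize}
Let $T>0$, let $\hat M$ be a trajectory on $[0,T]$ with control $\hat v$, and let $M_0\in C^1(\CO;\CN)$. There is a control $v\in L^1(0,T;\RR^r)$ for which the solution of \eqref{eq:flow} exists on $[0,T]$ and satisfies
\[
M(T)=\hat M(T)
\]
if and only if $M_0$ is homotopic to $\hat M(0)$.

One can choose $v$ so that, for some $T'<T$, the difference $v-\hat v$ is piecewise constant on compact subintervals of $[0,T')$ and vanishes on $[T',T]$. If $\eps=\|M_0-\hat M(0)\|_1>0$ is small enough, one can also achieve $\|v-\hat v\|_{L^1}\le C|\log\eps|^{-2}$.
\end{thm}

\begin{proof}
A trajectory is a homotopy, so the condition is necessary. For the converse, Theorems~\ref{thm:rank} and~\ref{thm:sphere} give linear growth, so Propositions~\ref{prop:cost} and~\ref{prop:approx} apply. Constants may depend on $(\hat M,\hat v)$. For integers $\nu\ge\nu_0$ put
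\[
s_\nu=\nu^{-5/4},\qquad k_\nu=\lceil\nu^{3/4}\rceil .
\]
Here $\nu_0$ is large, and in particular $2\sum_{\nu\ge\nu_0}s_\nu<T/2$. We construct increasing times $t_\nu$, and the control up to time $t_\nu$, so that
\begin{equation}\label{eq:ind}
\|M(t_\nu)-\hat M(t_\nu)\|_1\le2^{-\nu}.
\end{equation}

\step{i}{Approaching the trajectory.}
Proposition~\ref{prop:approx} gives a word $g$ with $\|g\cdot M_0-\hat M(0)\|_1<2^{-\nu_0}$. By Lemma~\ref{lem:kick} and the continuity of $\hat M$, we obtain \eqref{eq:ind} for $\nu=\nu_0$ at some time $t_{\nu_0}<T/2$.

\step{ii}{Halving the error.}
Assume \eqref{eq:ind}, and use the control $\hat v$ on $[t_\nu,t_\nu+s_\nu]$. In the next three displays all maps are evaluated at time $t_\nu+s_\nu$. By Lemma~\ref{lem:wp}, the difference $w=\hat M-M$ satisfies
\[
\|w\|_1\le C2^{-\nu},\qquad\|w\|_2\le C\nu^{5/8}2^{-\nu},\qquad\text{and}\qquad\|M\|_2\le C\nu^{5/8}.
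\]
Put $f_a=\theta_a(M)\cdot w$. Since $k_\nu\log k_\nu=o(\nu)$,
\[
\|f\|_2\le C\nu^{5/8}2^{-\nu}\le k_\nu^{-bk_\nu}.
\]
By \eqref{eq:dual}, $w-\sum_af_aV_a(M)=\pi(M+w)-\pi(M)-D\pi(M)w$, and the $C^1$ norm of this is at most $C\|w\|_1^2$. Proposition~\ref{prop:cost} therefore gives a word $g_\nu$ with $\ell(g_\nu)\le k_\nu^{-4}\le\nu^{-3}$ and
\[
\|g_\nu\cdot M-\hat M\|_1\le C\nu^{-1/8}2^{-\nu}+C4^{-\nu}\le2^{-\nu-2}.
\]
Carry out $g_\nu$ by Lemma~\ref{lem:kick} in a time $\delta_\nu\le s_\nu$. If $\delta_\nu$ is small enough, \eqref{eq:ind} holds for $\nu+1$ at $t_{\nu+1}=t_\nu+s_\nu+\delta_\nu$. Moreover
\[
\|v-\hat v\|_{L^1(t_\nu,t_{\nu+1})}\le\nu^{-3}.
\]

\step{iii}{Passage to the limit.}
The times $t_\nu$ increase to some $T'<T$. Put $v=\hat v$ on $[T',T]$. Then $v\in L^1(0,T;\RR^r)$. The norms $\|M(t_\nu)\|_1$ are bounded, and $T'-t_\nu+\int_{t_\nu}^{T'}|v|\to0$. Lemma~\ref{lem:wp}, started at $t_\nu$ for large $\nu$, shows that the solution extends continuously in $C^1$ to $T'$. By \eqref{eq:ind}, $M(T')=\hat M(T')$. Uniqueness gives $M=\hat M$ on $[T',T]$.

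If $\eps$ is small, omit Step (i), and take $t_{\nu_0}=0$ with $\nu_0=\lfloor\log_2(1/\eps)\rfloor$. Then $\|v-\hat v\|_{L^1}\le\sum_{\nu\ge\nu_0}\nu^{-3}\le C|\log\eps|^{-2}$.
\end{proof}

\subsection*{The choice of controls and the reachable set}

\begin{cor}\label{cor:examples}
The hypotheses of Theorem~\ref{thm:main} hold in each of the following cases.
\begin{enumerate}
\item[(a)] For any closed $\CO$ and $\CN$, with $r=2$: among the analytic pairs without a common zero, they hold on a nonempty subset that is open and dense in the $C^\infty$ topology. This subset does not depend on the metrics.
\item[(b)] For \eqref{eq:sphere} on the torus $\RR^d/2\pi\mathbb Z^d$, with the $2d+2$ modes
\[
e_1,\quad e_2,\quad\cos(x_i)\,e_1,\quad\sin(x_i)\,e_1\qquad(1\le i\le d),
\]
where $e_1,e_2,e_3$ is the standard basis of $\RR^3$.
\item[(c)] For \eqref{eq:sphere} on any closed orientable surface, with two suitable fields $h_1,h_2$. More precisely, an analytic pair satisfying \eqref{eq:magnetic} exists if and only if $\CO$ embeds smoothly in $\RR^3$.
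\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:rank} and the density of analytic fields. In (b), the constant fields are independent, and $\cos x_i$ and $\sin x_i$ occur among the components of $\mu_h$.

In (c) the triple products vanish. So \eqref{eq:magnetic} says that the Gram matrix of $h_1,h_2$ embeds $\CO$ in the cone of positive definite $2\times2$ matrices, which is open in $\RR^3$. Conversely, an embedding in $\RR^3$ can be approximated by an analytic one, and then scaled and translated into this cone. Take for $h_1,h_2$ the columns of its positive square root, with third component zero.
\end{proof}

The family in (b) is the periodic, $d$-dimensional analogue of the first set of modes in \cite{MFH}. Constant initial maps are no exception to the theorem.

Let $\mathcal R(T,M_0)$ be the set of values at time $T$ of the trajectories that start from $M_0$.

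\begin{cor}\label{cor:reach}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold for every $M_0\in C^1(\CO;\CN)$.
\begin{enumerate}
\item[(a)] The set $\mathcal R(T,M_0)$ is independent of $T>0$ and depends only on the homotopy class of $M_0$. It is $C^1$-dense in this class and contains all of its smooth harmonic maps.
\item[(b)] There is a locally integrable control for which the solution is global and bounded in $C^1$.
\item[(c)] If an uncontrolled solution in the class of $M_0$ blows up at a time $T_*>0$, then $M_0$ can be steered onto that solution before any prescribed time in $(0,T_*)$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\mathcal R$ be the set of endpoints of all trajectories of positive duration in the class of $M_0$. Clearly $\mathcal R(T,M_0)\subset\mathcal R$. Conversely, let $M_1\in\mathcal R$. For a large integer $p$, the map $M_1$ is the endpoint of a trajectory of duration $T/p$. By Theorem~\ref{thm:main}, both $M_0$ and $M_1$ can be steered to $M_1$ in time $T/p$. Concatenation gives $M_1\in\mathcal R(T,M_0)$.

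The set $\mathcal R$ contains the stationary solutions. It is dense because the uncontrolled flow is continuous at time zero. This proves (a). For (b), steer $M_0$ to some $M_1\in\mathcal R$, and then repeat periodically a control that steers $M_1$ to itself. Part (c) is Theorem~\ref{thm:main} with $\hat v=0$.
\end{proof}

\appendix

\section{The heat flow with integrable controls}\label{app:pde}

We use the following standard properties of the heat semigroup on a closed manifold; see \cite[Chapter 15, \S1]{Ta}. It is strongly continuous on $C^1$. For $0<t\le1$ it is uniformly bounded on $C^1$ and on $C^2$, and
\begin{equation}\label{eq:heat}
\|e^{t\Delta}f\|_{k+1}\le Ct^{-1/2}\|f\|_k\qquad(k=0,1).
\end{equation}
Extend $Y_j$ by $Y_j(x,\pi(y))$ near $\CN$, and cut off these extensions and $D^2\pi$ away from $\CN$. With $A(M)=-D^2\pi(M)(\nabla M,\nabla M)$, the mild form of \eqref{eq:flow} is
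\begin{equation}\label{eq:mild}
M(t)=e^{t\Delta}M_0+\int_0^te^{(t-s)\Delta}\Bigl(A(M(s))+\sum_jv_j(s)Y_j(M(s))\Bigr)ds .
\end{equation}

\begin{lem}\label{lem:wp}
For every $R$ there are $\sigma,C>0$ with the following property. Let $M_0\in C^1(\CO;\CN)$ with $\|M_0\|_1\le R$, and let $\delta+\int_0^\delta|v|\le\sigma$. Then \eqref{eq:mild} has a unique solution in $C([0,\delta];C^1)$, and this solution takes values in $\CN$. Two such solutions $M,M'$ with the same control satisfy, for $0<t\le\delta$,
\[
t^{1/2}\|M(t)\|_2\le C,\qquad
\|(M-M')(t)\|_1+t^{1/2}\|(M-M')(t)\|_2\le C\|M_0-M_0'\|_1 .
\]
\end{lem}

\begin{proof}
Put $\|M\|_*=\sup_{0<t\le\delta}(\|M(t)\|_1+t^{1/2}\|M(t)\|_2)$. On a ball of this norm, the chain rule gives, at time $s$,
\begin{align*}
\|A(M)-A(M')\|_0+\|Y_j(M)-Y_j(M')\|_1&\le C\|M-M'\|_*,\\
\|A(M)-A(M')\|_1+\|Y_j(M)-Y_j(M')\|_2&\le Cs^{-1/2}\|M-M'\|_* .
\end{align*}
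For the term $A$, use \eqref{eq:heat} and the boundedness of $\int_0^t(t-s)^{-1/2}s^{-1/2}ds$. For the control terms, use also $\min\{(t-s)^{-1/2},s^{-1/2}\}\le(2/t)^{1/2}$. It follows that the integral in \eqref{eq:mild} has size and Lipschitz constant at most $C(\delta^{1/2}+\int_0^\delta|v|)$ in $\|\cdot\|_*$. Since $\|e^{t\Delta}M_0\|_*\le C\|M_0\|_1$, the contraction principle gives existence and both estimates. The $C^1$ part of the argument alone gives uniqueness in $C([0,\delta];C^1)$.

While $M$ is near $\CN$, the normal vector $w=M-\pi(M)$ satisfies
\[
(\partial_t-\Delta)w=\sum_jv_jY_j(M)-D\pi(M)(\partial_t-\Delta)M .
\]
The right side is tangent to $\CN$ at $\pi(M)$, and hence orthogonal to $w$. So $\int_\CO|w|^2$ does not increase, and $w$ remains zero.
\end{proof}

In particular, a solution can be continued as long as its $C^1$ norm stays bounded.

\begin{lem}\label{lem:kick}
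Let $g$ be a word, let $M_0\in C^1(\CO;\CN)$, and let $\hat v$ be integrable. For small $\delta>0$ there is a piecewise constant control $v^\delta$ on $[0,\delta]$, with $\|v^\delta\|_{L^1}=\ell(g)$, such that the solution with control $\hat v+v^\delta$ exists on $[0,\delta]$. Its value at time $\delta$ tends to $g\cdot M_0$ in $C^1$ as $\delta\to0$.
\end{lem}

\begin{proof}
By concatenation it suffices to treat $g=e^{aY_j}$, provided we allow initial data $M_0^\delta\to M_0$ and estimates that are uniform in the starting time. Let $v^\delta$ have $j$-th component $a/\delta$ and all other components zero. For $0\le s\le1$ put $U(s)=M(\delta s)$ and $H(s)=e^{asY_j}\cdot M_0$. As long as $\|U-H\|_1\le1$, \eqref{eq:heat} and \eqref{eq:mild} give
\[
U(s)=e^{\delta s\Delta}M_0+a\int_0^se^{\delta(s-s')\Delta}Y_j(U(s'))\,ds'+o(1)\qquad\text{in }C^1 .
\]
Indeed, the omitted terms are bounded by a constant times the sum of $\|M_0^\delta-M_0\|_1$, $\delta^{1/2}$, and the integral of $|\hat v|$ over an interval of length $\delta$.

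The curve $H$ satisfies the same relation. This is because $H(s)=M_0+a\int_0^sY_j(H(s'))\,ds'$, and $e^{t\Delta}\to I$ uniformly on compact subsets of $C^1$. Gronwall's inequality gives $\sup\|U-H\|_1=o(1)$. For small $\delta$ the bound $\|U-H\|_1\le1$ therefore persists up to $s=1$, and the lemma follows.
\end{proof}

\section{A central polynomial for vector fields}\label{app:central}

An \emph{ad-polynomial} in the variables $w_1,\dots,w_p$ is a formal real linear combination of the products $\ad w_{\sigma(1)}\cdots\ad w_{\sigma(p)}$, $\sigma\in S_p$. A product of ad-polynomials in disjoint sets of variables is again an ad-polynomial. So is the result of substituting a bracket of new variables for a variable.

The next lemma, and the method of alternating blocks that proves it, are due to Razmyslov \cite{Ra}. We include a proof to fix the exact statement. It uses the theorem of Formanek \cite{Fo} and Razmyslov that, for each $n$, some multilinear noncommutative polynomial takes only scalar values on real $n\times n$ matrices and does not vanish identically on them.

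\begin{lem}\label{lem:central}
For each $n\ge1$ there is an ad-polynomial $\Phi$ such that, for all smooth vector fields $W_1,\dots,W_p,V$ on an open subset of $\RR^n$,
\[
\Phi(\ad W_1,\dots,\ad W_p)V=\phi(W_1,\dots,W_p)V .
\]
Here $\phi$ is a nonzero scalar multilinear differential expression with constant coefficients, of order at most two in each argument.
\end{lem}

\begin{proof}
Let $\fs=\mathfrak{su}(n+1)$, of dimension $s=n^2+2n$. Give it the scalar product $(a,b)=-\tr(\ad a\ad b)$, for which every $\ad a$ is skew. Let $e=(e_1,\dots,e_s)$ be an orthonormal basis. A \emph{block} is a set of $s$ variables.

\step{i}{One alternating block.}
The matrices $\ad e_j$ are linearly independent. So there are positions $(\alpha_i,\beta_i)$ with $\det\bigl((\ad e_j)_{\alpha_i\beta_i}\bigr)_{i,j}\ne0$. In terms of the matrix units $E_{\alpha\beta}$, this says that
\[
\sum_{\sigma\in S_s}\sgn(\sigma)\,E_{1\alpha_1}\ad e_{\sigma(1)}\,E_{\beta_1\alpha_2}\ad e_{\sigma(2)}\cdots\ad e_{\sigma(s)}\,E_{\beta_s1}\ne0 .
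\]
The complexification of $\fs$ is simple. By Burnside's theorem, each matrix unit is therefore a linear combination of products of the $\ad e_j$. Expand all the matrix units, keep one choice of products for which the alternating sum is nonzero, and replace the factors of these products by new variables $z_1,\dots,z_l$. This gives an ad-polynomial $Q(w;z)$ that is alternating in the block $w$. It satisfies $Q(e;e_I)\ne0$ for some tuple $e_I=(e_{i_1},\dots,e_{i_l})$.

\step{ii}{All variables in alternating blocks.}
Let $Q^*$ be obtained from $Q$ by reversing every product and multiplying by $(-1)^{s+l}$. On $\fs$ it is the transpose of $Q$. Put $R(w,w';z,z')=Q^*(w';z')Q(w;z)$. Then
\begin{equation}\label{eq:positive}
\sum_IR(e,e;e_I,e_I)=\sum_IQ(e;e_I)^\top Q(e;e_I)\ne0 .
\end{equation}
Since $R$ is alternating in $s=\dim\fs$ variables $w$, we have on $\fs$
\[
(a,b)\,R=-\sum_{i=1}^sR\big|_{w_i\mapsto[a,[b,w_i]]} .
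\]
The right side is an ad-polynomial that is still alternating in $w$ and in $w'$, so this operation can be repeated.

For $1\le j\le l$ introduce blocks $a^j$ and $b^j$ with $a_1^j=z_j$ and $b_1^j=z_j'$. On $\fs$, the expression $R\prod_{j=1}^l\prod_{i=2}^s(a_i^j,b_i^j)$ then agrees with an ad-polynomial. Let $P$ be the alternating sum of this ad-polynomial over the permutations of each block $a^j$ and $b^j$.

Evaluate every block of $P$ at $e$. A term survives only if, for each $j$, the permutations of $a^j$ and $b^j$ coincide. The result is $((s-1)!)^l$ times \eqref{eq:positive}. Thus $P$ is nonzero on $\fs$, and its variables are partitioned into $2l+2$ alternating blocks.

By multilinearity, $P$ is nonzero on $\fs\otimes\mathbb C$, and hence on its other real form $\mathfrak{sl}_{n+1}(\RR)$. The latter is isomorphic to the Lie algebra spanned by the fields $\partial_i$, $y_j\partial_i$ and $y_j\sum_iy_i\partial_i$. So $P$ does not vanish identically on vector fields on $\RR^n$.

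\step{iii}{Counting derivatives.}
Evaluate $P$ on vector fields and apply it to a field $V$. Each component of the result is a linear combination, with constant coefficients, of products that contain one factor $\partial^\alpha W^c$ for each variable $W$, including $V$. Here $c$ is the index of a component. In every product, the orders of the derivatives add up to the number of brackets, which is $(2l+2)s$.

By alternation, a product has a nonzero coefficient only if, within each block, the $s$ pairs $(\alpha,c)$ are distinct. There are only $n$ pairs of order zero and $n^2$ pairs of order one. Each block therefore carries at least $n^2+2n=s$ derivatives, with equality only if all of its orders are at most two. This accounts for all the derivatives, so none falls on $V$. Hence $PV=BV$, where the matrix $B$ depends multilinearly on the two-jets of the variables and is not identically zero.

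\step{iv}{From matrices to scalars.}
Let $\mathcal S$ be the span of the values of $B$ at the origin. It is nonzero by translation invariance. It is invariant under conjugation by $GL_n(\RR)$, because brackets commute with linear changes of coordinates. If $\mathcal S$ consists of scalar matrices, take $\Phi=P$.

Otherwise $\mathcal S$ contains a nonzero commutator, and hence the whole simple Lie algebra $\mathfrak{sl}_n(\RR)$. Products of values of $B$ then span all $n\times n$ matrices. The multilinear central polynomial recalled above is therefore nonzero on some tuple of such products. Substitute into it the corresponding products of copies of $P$, in disjoint sets of variables. The resulting ad-polynomial $\Phi$ has the required properties.
\end{proof}

\end{document}
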